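# Saturation of the adaptive RKHS regularization for Fredholm equations with sign-changing kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive RKHS regularization of Lu and Ou is built on the exploration measure, whose density is $\rho(s)=\int|K(t,s)|\,\mu(dt)$. We show that the absolute value can severely limit its accuracy. Throughout, the unknown lives on an interval, $\rho$ is positive, and the noise is Gaussian and white with level $\sigma$. For an open set of analytic kernels, $\rho$ is not smooth. In that case no nonzero $C^\infty$ solution is recovered at a polynomial rate, by the RKHS regularizer or by any estimator symmetric under sign changes in its eigenbasis. For $K=s^{-1}\sin(st+1)$ on $[0,5]\times[1,5]$, with $m$ equispaced observations and a smooth solution that is nonzero at one of seven explicit points, the mean-square error has exact order $(\log\log\sigma^{-1}/\log\sigma^{-1})^5+m^{-4}$. We find the sharp constant on fine meshes. Unweighted Tikhonov regularization recovers polynomials from the same data with error $O(\sigma^{1-\delta}+e^{-m})$ for every $\delta>0$. For operators that smooth by exactly $p\ge3$ derivatives, the RKHS regularizer attains the minimax rate up to Sobolev order $3/2$, and this threshold cannot be raised in general. A root-mean-square weight raises it to at least $p-\frac12$.

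## 1 Introduction

Let $\mathcal S=[a,b]$, let $\mu$ be a finite measure on a compact set $\mathcal T\subset\mathbb R$, and let $K\in C(\mathcal T\times\mathcal S)$. The problem is to estimate $\phi$ from

$$
y(t)=\int_{\mathcal S}K(t,s)\phi(s)\,ds+\sigma\dot W(t)=:L\phi(t)+\sigma\dot W(t),\tag{1.1}
$$

where $\dot W$ is Gaussian white noise on $L^2_\mu(\mathcal T)$. An atomic $\mu$ describes observations on a mesh.

Lu and Ou [11], following [10], proposed a penalty computed from $K$ and $\mu$ alone. They first equip $\mathcal S$ with the *exploration measure*, whose density up to normalization is

$$
\rho(s)=\int_{\mathcal T}|K(t,s)|\,\mu(dt).\tag{1.2}
$$

They then penalize with the norm of $H_G=\mathcal L_{\overline G}^{1/2}(L^2_\rho)$, where $\mathcal L_{\overline G}$ is the normal operator of $L$ in $L^2_\rho$. Suppose that its eigenvalues $\lambda_i$ decay exponentially and that $\phi=\sum_i c_i\psi_i$ in its eigenbasis, with $c_i^2=O(\lambda_i)$. They prove that the mean-square error is then $O(\sigma)$. In their experiments the method is more accurate than unweighted Tikhonov regularization. They leave convergence under mesh refinement as an open question.

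Lang and Lu [7] extended the rates to a scale of spaces $H_G^s$ and to $|c_i|\asymp\lambda_i^r$. Iterative and mesh-free versions appear in [8, 9]. For the related problem of learning kernels in operators, minimax rates are proved in [18] and further small noise rates in [17]. These rate theorems all define regularity through the eigenbasis of the normal operator. When that operator is formed in $L^2_\rho$, such regularity is a property of the product $\rho\phi$.

We ask what the method achieves when $\phi$ itself is smooth. If $K\ge0$, as in both test problems of [11], then $\rho$ inherits the smoothness of $K$. If $K$ changes sign, as is typical in the applications of [9, 10], it need not. For example, one test kernel of [11] is $s^{-1}|\sin(st+1)|$. Removing its absolute value leaves $\rho$ unchanged. For the resulting kernel, continuum data and the test function $\phi(s)=s^2$, we prove that the optimally tuned errors satisfy

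$$
\text{adaptive RKHS:}\quad(\Gamma+o(1))\Big(\frac{\log\log\sigma^{-1}}{\log\sigma^{-1}}\Big)^5,
\qquad\text{unweighted Tikhonov:}\quad O(\sigma^{1-\delta}),
$$

for every $\delta>0$ and an explicit $\Gamma>0$. No other spectral filter of $\mathcal L_{\overline G}$ improves even the constant $\Gamma$.

Several tools are classical. We use the distance functions of Hofmann [4], spectral tails as in Neubauer's converse theorems [13], and a two-point bound familiar from estimation on hyperrectangles [3]. Logarithmic rates for solutions of *finite* smoothness in severely ill-posed problems are well known [5, 12]. Here they arise for analytic solutions, because the weight introduces a singularity. Mean approximation of interior singularities by polynomials goes back to Nikolskii [14] and Raitsin [15], and we prove the variants that we need.

### 1.1 Main contributions

- *A lower bound for analytic kernels.* We give conditions on the zero set of $K$ under which $\rho$ has an interior singularity. When it has one, no symmetric estimator (Definition 2.1) recovers a nonzero $C^\infty$ function at a polynomial rate (Theorem 3.1).
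- *The sharp threshold $3/2$.* Suppose the transpose of $L$ has as its range the Sobolev space of integer order $p\ge3$. Then the RKHS regularizer attains the minimax rate up to smoothness $3/2$. Every such kernel has a smooth rank-two extension for which all nonzero smooth solutions converge at exactly the rate of smoothness $3/2$ (Theorem 3.2).
- *Sharp rates in noise and mesh.* For the sine kernel, and smooth solutions not vanishing at all singular points of $\rho$, we determine the joint order of the error in $\sigma$ and $m$, and its constant on fine meshes (Theorem 4.1).

To our knowledge, this loss of accuracy has not been identified before. Section 2 reduces the error to an approximation problem and describes the singularities of $\rho$. Section 3 proves the general bounds, and Section 4 treats the sine kernel. Sections 5 and 6 discuss limitations and open questions.

## 2 The exploration measure and its estimators

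We always assume $\rho>0$ on $\mathcal S$. We do not normalize $\rho$, since normalization only rescales the hyper-parameter and the error.

The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathcal S)$ or of $L^2_\mu$, and $\|f\|_v^2=\int_{\mathcal S}f^2v\,ds$. We write $\mathcal P_n$ for the polynomials of degree at most $n$, and set

$$E_n(f)=\min_{P\in\mathcal P_n}\|f-P\|.$$

Positive constants $c,C$ may depend on the kernel and the solution, but not on $\sigma$ or the mesh.

### 2.1 Symmetric estimators

Let $v$ be a positive continuous weight. We will compare

$$
v=\rho,\qquad v=1,\qquad v=\rho_2:=\Big(\int K(t,\cdot)^2\mu(dt)\Big)^{1/2}.
$$

Their norms are equivalent, so the rates they produce are directly comparable.

Put $L'w(s)=\int K(t,s)w(t)\mu(dt)$. The adjoint of $L:L^2_v\to L^2_\mu$ is $v^{-1}L'$, and the normal operator is $\mathcal L_v=v^{-1}L'L$. Thus $\mathcal L_\rho$ is the operator $\mathcal L_{\overline G}$ of [11].

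Let $(\lambda_i,\psi_i)$ be the orthonormal eigenpairs of $\mathcal L_v$ with $\lambda_i>0$, in decreasing order. The closed span $H$ of the $\psi_i$ is the function space of identifiability. Set $c_i=\langle\phi,\psi_i\rangle_v$ and $u_i=\lambda_i^{-1/2}L\psi_i$. The data consist of

$$
y_i=\langle y,u_i\rangle=\sqrt{\lambda_i}\,c_i+\sigma\xi_i,\qquad\xi_i\ \text{i.i.d. }\mathcal N(0,1),
$$

and an independent remainder that is pure noise.

The $L^2_v$- and RKHS-regularized estimators are

$$
\widehat\phi_\tau=\sum_i\Psi(\lambda_i/\tau)\lambda_i^{-1/2}y_i\psi_i,
\qquad\text{with }\Psi(x)=\frac{x}{1+x}\ \text{ and }\ \Psi(x)=\frac{x^2}{1+x^2},
$$

respectively. The hyper-parameter of [11] is $\tau$ in the first case and $\tau^2$ in the second. The mean-square error is

$$
e_v(\tau)=\|(I-\Psi(\mathcal L_v/\tau))\phi\|_v^2+\sigma^2\sum_i\lambda_i^{-1}\Psi(\lambda_i/\tau)^2.\tag{2.1}
$$

We write $e_v=\inf_{\tau>0}e_v(\tau)$. **All statements about $e_v$ hold for both filters.** In particular, $e_1$ covers ordinary Tikhonov regularization.

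**Definition 2.1.** An $H$-valued estimator is *symmetric* if, for each $i$, its $i$-th coefficient is an odd function of $y_i$ when the other data are fixed. We denote by $e_v^*$ the infimum of $\mathbb E\|\widehat\phi-\phi\|_v^2$ over symmetric estimators, for the given $\phi$ and $\sigma$.

Every estimator $\sum_i g_iy_i\psi_i$ whose factors $g_i$ are unaffected by the signs of the $y_j$ is symmetric. This includes spectral truncation, the $H_G^s$-regularizers of [7] and the Krylov iterates of [8]. Their parameters may be chosen by the L-curve, generalized cross-validation or the discrepancy principle. The infimum also allows tuning to the true solution, so $e_v^*\le e_v$.

Define

$$
D(R)=\inf_{\|w\|\le R}\|v\phi-L'w\|_{1/v},\qquad
T(\alpha)=\Big\|\phi-\sum_{\lambda_i>\alpha}c_i\psi_i\Big\|_v^2.
$$

With $w_\alpha=\sum_{\lambda_i>\alpha}\lambda_i^{-1/2}c_iu_i$, we have

$$
T(\alpha)=\|v\phi-L'w_\alpha\|_{1/v}^2,\qquad\|w_\alpha\|^2=\sum_{\lambda_i>\alpha}c_i^2/\lambda_i.\tag{2.2}
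$$

**Lemma 2.2.** For all $\alpha,R,\tau>0$,

$$
e_v^*\ge T(\alpha)\exp\Big(-\frac{\alpha T(\alpha)}{\sigma^2}\Big),\qquad
e_v^*\ge D(R)^2\exp\Big(-\frac{\|\phi\|_v^4}{\sigma^2R^2}\Big),\tag{2.3}
$$

$$
e_v(\tau)\le\big(D(R)+\sqrt\tau R\big)^2+\frac{\sigma^2}{\tau}\mathcal N(\tau),\qquad
\mathcal N(\tau):=\sum_i\min(1,\lambda_i/\tau).\tag{2.4}
$$

**Proof.** Fix $i$ and condition on all data other than $y_i$. The $i$-th coefficient of a symmetric estimator is an odd function $g$ of $y_i/\sigma$. Let $x=\sqrt{\lambda_i}c_i/\sigma$, and let $p_\pm$ be the densities of $\mathcal N(\pm x,1)$. Oddness and pointwise minimization give

$$
\mathbb E(g-c_i)^2=\frac12\int\big[(g-c_i)^2p_++(g+c_i)^2p_-\big]
\ge c_i^2\int\frac{2p_+p_-}{p_++p_-}
=c_i^2e^{-x^2/2}\,\mathbb E\frac1{\cosh(x\xi_i)}.
$$

By Jensen's inequality this is at least $c_i^2e^{-x^2}$. If $\lambda_i\le\alpha$, then $x^2\le\alpha T(\alpha)/\sigma^2$. Summing over these $i$ and adding $\operatorname{dist}_v(\phi,H)^2$ proves the first bound.

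For the second, assume $\phi\ne0$ and take $\alpha=\|\phi\|_v^2/R^2$. Then (2.2) gives $D(R)^2\le T(\alpha)\le\|\phi\|_v^2$.

For (2.4), write $\phi=v^{-1}L'w+(\phi-v^{-1}L'w)$ in (2.1). Then use $0\le\Psi(x)\le\min(1,x)$ and $\sqrt x\,(1-\Psi(x))\le1$. ∎

### 2.2 Singularities of the exploration measure

**Definition 2.3.** A function $f$ has a *singularity of order* $\gamma>0$ at $s_0\in(a,b)$ if

$$
f(s_0+x)=P(x)+\Theta(x)+o(|x|^\gamma),\qquad\Theta(x)=A_+x_+^\gamma+A_-x_-^\gamma,
$$

where $P$ is a polynomial and $\Theta$ is not. Here $x_\pm=\max(\pm x,0)$.

By Taylor's formula, this property survives a smooth change of variable, and multiplication by a $C^{\lceil\gamma\rceil}$ function that is nonzero at $s_0$. Multiplication by a $C^\infty$ function with a zero of order $j$ changes the order to $\gamma+j$.

**Lemma 2.4.** If $f\in C(\mathcal S)$ has a singularity of order $\gamma$, then $E_n(f)\ge cn^{-\gamma-1/2}$ for $n\ge1$.

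**Proof.** Set

$$
s(\vartheta)=\tfrac{a+b}2+\tfrac{b-a}2\cos\vartheta.\tag{2.5}
$$

The bounded periodic function $F(\vartheta)=f(s(\vartheta))\sin\vartheta$ has a singularity of order $\gamma$ at some $\vartheta_0\in(0,\pi)$. Let $P$ and $\Theta$ be its two parts, with $\deg P\le\gamma$. Then $|F(\vartheta_0+x)-P(x)|\le C|x|^\gamma$ on $\mathbb R$.

The support of the Fourier transform of $\Theta$ is invariant under dilations. It is not contained in $\{0\}$, because $\Theta$ is not a polynomial. Hence there is a Schwartz function $\chi$ with $\widehat\chi=0$ on $[-2,2]$ and $\int\Theta\chi\ne0$. All moments of $\chi$ vanish, so dominated convergence gives

$$
n^\gamma\int_{\mathbb R}F(\vartheta_0+x/n)\chi(x)\,dx\longrightarrow\int\Theta\chi.
$$

For $Q\in\mathcal P_n$, the function $Q(s(\vartheta))\sin\vartheta$ is a trigonometric polynomial of degree at most $2n$. Subtracting it from $F$ does not change the integral. Cauchy–Schwarz on each period then bounds the integral by $C\sqrt n\,\|f-Q\|$. This proves the claim for large $n$, and monotonicity of $E_n$ gives the rest. ∎

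**Proposition 2.5.** Let $\mathcal T$ be an interval with Lebesgue measure, let $K$ be real analytic near $\mathcal T\times\mathcal S$, and let $s_0\in(a,b)$.

(a) Either $\rho$ is analytic at $s_0$, or it has a singularity there of rational order $\gamma>1$.

(b) *Fold.* If $K=\partial_tK=0$ and $\partial_sK\ne0$ at a point $(t_0,s_0)$ with $t_0\in\mathcal T$, then $\rho$ has a singularity of order $\gamma\le3/2$ at $s_0$.

(c) *Edge crossing.* Suppose that all zeros of $K(\cdot,s_0)$ in $\mathcal T$ are simple, that exactly one endpoint $t_0$ of $\mathcal T$ is a zero, and that $\partial_sK(t_0,s_0)\ne0$. Then $\rho$ has a singularity of order $2$ at $s_0$.

By the implicit function theorem, the existence of an edge crossing persists under $C^1$-small analytic perturbations of $K$.

**Proof.** (a) Since $\rho(s_0)>0$, the function $K(\cdot,s_0)$ has finitely many zeros in $\mathcal T$. Apply Weierstrass preparation and Puiseux's theorem [6] at each of them. For some integer $q$ and all small $u>0$, the zeros of $K(\cdot,s_0+u^q)$ in $\mathcal T$ lie among finitely many functions $z_k(u)$ holomorphic at $0$.

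Each $z_k$ is either real for all small $u>0$ or nonreal for all small $u>0$. The real branches and the endpoints of $\mathcal T$ have a fixed order for small $u>0$. Between consecutive ones in $\mathcal T$, the kernel has a fixed sign. So $\rho(s_0+u^q)$ is a signed sum of values of an analytic primitive of $K$ at these points, and it is analytic in $u$. The same argument applies to $\rho(s_0-u^q)$.

With a common $q$, this gives a convergent expansion

$$\rho(s_0+x)=\rho(s_0)+\sum_{j\ge1}\big(A_j^+x_+^{j/q}+A_j^-x_-^{j/q}\big).$$

If every term is a polynomial, $\rho$ is analytic at $s_0$. Otherwise the first nonpolynomial term gives a singularity. Dominated convergence shows that $\rho$ is differentiable at $s_0$, so $\gamma>1$.

(b) For small $x>0$, consider

$$|K(t,s_0+x)|+|K(t,s_0-x)|-2|K(t,s_0)|.$$

It is at least $-Cx^2$ for every $t$. For $|t-t_0|\le\eta\sqrt x$, the first two terms sum to at least $cx$, while $|K(t,s_0)|\le C\eta^2x$. Fixing a small $\eta$ and integrating gives

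$$\rho(s_0+x)+\rho(s_0-x)-2\rho(s_0)\ge cx^{3/2}-Cx^2.$$

This excludes both analyticity and $\gamma>3/2$.

(c) The zeros are analytic functions of $s$ near $s_0$. The one through $(t_0,s_0)$ lies inside $\mathcal T$ on exactly one side of $s_0$. On the other side, $\rho$ equals a function $\widetilde\rho$ that is analytic at $s_0$. On the first side, $\rho-\widetilde\rho$ is twice the integral of $|K|$ between this zero and $t_0$. That equals

$$
\frac{(\partial_sK)^2}{|\partial_tK|}(t_0,s_0)\,(s-s_0)^2+O(|s-s_0|^3).\qquad∎
$$

## 3 Limits of convergence as the noise decays

We treat analytic kernels, whose spectra decay at least exponentially, and then kernels with power spectrum decay.

**Theorem 3.1 (Analytic kernels).** In the setting of Proposition 2.5, suppose that $\rho$ has a singularity of order $\gamma$ at $s_0$. Let $\phi\in C^\infty(\mathcal S)$.

(a) If $\phi$ vanishes to finite order $j\ge0$ at $s_0$, then for small $\sigma$,

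$$e_\rho^*\ge c\,(\log\sigma^{-1})^{-2(\gamma+j)-1}.$$

This bound also holds when $\mu$ is the Riemann-sum measure of a mesh of width $h=o\big((\log\sigma^{-1})^{-\gamma-j-1/2}\big)$ and the weight is the exploration density of that mesh.

(b) If $e_\rho^*=O(\sigma^\delta)$ for some $\delta>0$, then $\phi=0$.

For the second theorem, let $W^\beta$ be the $L^2$-Sobolev space of order $\beta$ on $\mathcal S$, and let $B^\beta$ be the Besov space $B^\beta_{2,\infty}(\mathcal S)$. Assume that

$$
L'(L^2_\mu)=W^p\quad\text{for an integer }p\ge3.\tag{3.1}
$$

An example is $K(t,s)=(t-s)_+^{p-1}$ on $[0,2]\times[0,1]$ with Lebesgue measure.

By the closed graph and open mapping theorems, $L'$ is an isomorphism from $(\ker L')^\perp$ onto $W^p$. Hence $H=L^2$ and $\lambda_i\asymp i^{-2p}$ for every weight $v$. For $v=1$ and $0<\beta\le p$, interpolation gives $\|\phi\|_{W^\beta}^2\asymp\sum_i i^{2\beta}c_i^2$. The minimax mean-square error on the unit ball of $W^\beta$ therefore has the standard order [1]

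$$
\sigma^{\kappa(\beta)},\qquad\kappa(\beta)=\frac{4\beta}{2\beta+2p+1}.
$$

**Theorem 3.2 (Power spectrum decay).** Assume (3.1).

(a) With $\tau=\sigma^{4p/(2\beta+2p+1)}$, we have $e_v(\tau)=O(\sigma^{\kappa(\beta)})$ uniformly on the unit ball of $W^\beta$ in each of the following cases:

- $v=\rho$ and $0<\beta\le3/2$;
- $v=\rho_2$ and $0<\beta\le p-1/2$;
- $v=1$, or $v=\rho$ with $K\ge0$, and $0<\beta\le p$.

(b) Suppose that $\rho$ has a singularity of order $\gamma\le p-1$ at $s_0$, and that $\rho\in B^\beta$ with $\beta=\gamma+1/2$. Then every $\phi\in W^p$ with $\phi(s_0)\ne0$ satisfies, as $\sigma\to0$,

$$e_\rho\asymp\sigma^{\kappa(\beta)},\qquad e_\rho^*\ge c\,\sigma^{2\beta/(\beta+p)}.$$

(c) One can append an interval to $\mathcal T$, and extend $K$ to it by an arbitrarily small $C^\infty$ kernel of rank two, so that (3.1) still holds and every nonzero $\phi\in W^p$ satisfies

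$$
e_\rho\asymp\sigma^{\kappa(3/2)}=\sigma^{3/(p+2)},\qquad
e_\rho^*\ge c\,\sigma^{6/(2p+3)},\qquad
e_1=O(\sigma^{4p/(4p+1)}).
$$

**Remark 3.3 (The source conditions).** For an analytic kernel, $\lambda_i\le Ce^{-ci}$. If $\phi\in H$ and $|c_i|\le C\lambda_i^r$ for some $r>0$, then (2.1) gives a polynomial rate. So for the kernels of Theorem 3.1, no nonzero $C^\infty$ function satisfies the source conditions of [11, Theorem 3.1] or of [7]. Nor does one lie in any $H_G^s$ with $s>0$.

**Remark 3.4 (More data can lower the rate).** Start from $K\ge0$ in Theorem 3.2(c). Before the extension, $e_\rho=O(\sigma^{4p/(4p+1)})$ for every $\phi\in W^p$. The extension keeps all the old data and adds information on $\int\phi$ and $\int s\phi$. The exponent then drops to $3/(p+2)$. As $p$ grows, the first exponent tends to $1$ and the second to $0$.

**Remark 3.5 (A beam on an elastic foundation).** Let $K(t,s)=g(t-s)$ on $[-1,3]\times[0,1]$ with Lebesgue measure, where $g(x)=e^{-|x|}(\cos x+\sin|x|)$. Since $g''''+4g=8\delta_0$ and $\mathcal S$ lies in the interior of $\mathcal T$, condition (3.1) holds with $p=4$. The derivative $\rho'(s)=|g(1+s)|-|g(3-s)|$ is smooth except for a corner at $s_0=3-3\pi/4$. Part (b) applies with $\gamma=2$. For $\phi\in W^4$ with $\phi(s_0)\ne0$,

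$$e_\rho\asymp\sigma^{5/7},\qquad e_{\rho_2}=O(\sigma^{7/8}),\qquad e_1=O(\sigma^{16/17}).$$

The proofs use the following standard facts [2, 16].

- **(F1)** For $0<\beta<p$, we have $W^\beta\subset B^\beta=(L^2,W^p)_{\beta/p,\infty}$. Thus for $f\in B^\beta$ and $0<\varepsilon\le1$, some $g\in W^p$ satisfies $\|f-g\|+\varepsilon^p\|g\|_{W^p}\le C\varepsilon^\beta\|f\|_{B^\beta}$.
- **(F2)** A function in $L^2$ lies in $B^\beta$ if and only if its differences of a fixed integer order greater than $\beta$, with step $x$, are $O(x^\beta)$ in $L^2$.
- **(F3)** For $\beta>1/2$, the spaces $B^\beta$ and $W^\beta$ are algebras of bounded functions. By interpolation, an element of $B^\beta$ is then a bounded multiplier on $B^{\beta'}$ for $0<\beta'\le\beta$.
- **(F4)** We have $E_n(g)\le Cn^{-p}\|g\|_{W^p}$. A continuous $g$ is analytic on $\mathcal S$ if and only if $E_n(g)$ decays geometrically. The decay is uniform over functions that are holomorphic and uniformly bounded on a fixed neighborhood of $\mathcal S$.

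**Lemma 3.6.** Assume (3.1), and let $v\phi\in B^\beta$ with $0<\beta<p$.

(a) For $\tau=\sigma^{4p/(2\beta+2p+1)}\le1$, we have $e_v(\tau)\le C\sigma^{\kappa(\beta)}$, uniformly for bounded $\|v\phi\|_{B^\beta}$. The same holds for $\beta=p$ with $W^p$ in place of $B^\beta$.

(b) If also $E_n(v\phi)\ge cn^{-\beta}$ for all $n\ge1$, then $e_v\ge c\sigma^{\kappa(\beta)}$ and $e_v^*\ge c\sigma^{2\beta/(\beta+p)}$ for small $\sigma$.

**Proof.** Put $\theta=\beta/p$. Apply (F1) with $\varepsilon=\tau^{1/(2p)}$, and write $g=L'w$ with $\|w\|\le C\|g\|_{W^p}$. When $\beta=p$, take $g=v\phi$. As in (2.4), the squared bias is at most $C\tau^\theta$. Since $\mathcal N(\tau)\le C\tau^{-1/(2p)}$, part (a) follows.

For (b), note that $1-\Psi\ge1/2$ on $[0,1]$. So the squared bias at $\tau=\alpha$ is at least $T(\alpha)/4$, and $T(\alpha)\le C\alpha^\theta$ for all $\alpha>0$. Because $\theta<1$,

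$$
\|w_\alpha\|^2\le\sum_{j\ge0}\frac{T(2^{j+1}\alpha)}{2^j\alpha}\le C\alpha^{\theta-1}.
$$

By (2.2) and (F4),

$$
cn^{-\beta}\le E_n(v\phi)\le CT(\alpha)^{1/2}+Cn^{-p}\alpha^{(\theta-1)/2}.
$$

For $\alpha\le1$, choose $n=\lceil M\alpha^{-1/(2p)}\rceil$ with $M$ a large constant. Since $p>\beta$, the last term is at most half the left side. Therefore $T(\alpha)\asymp\alpha^\theta$ for $\alpha\le1$.

The first bound in (2.3), with $\alpha=\sigma^{2/(1+\theta)}$, now gives the claim for $e_v^*$. For small $\tau$, (2.1) gives

$$
4e_v(\tau)\ge T(\tau)+\sigma^2\sum_{\lambda_i\ge\tau}\lambda_i^{-1}
\ge c\big(\tau^\theta+\sigma^2\tau^{-1-1/(2p)}\big)\ge c\sigma^{\kappa(\beta)}.
$$

For the remaining $\tau$, the bias is bounded below by a constant. ∎

**Proof of Theorem 3.1.** The functions $K(t,\cdot)$ are holomorphic and bounded on a common neighborhood of $\mathcal S$. So $E_n(L'w)\le Ce^{-c_0n}\|w\|$ for some $c_0>0$. The second bound in (2.3), with $R=1/\sigma$, yields

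$$
E_n(\rho\phi)\le CD(1/\sigma)+Ce^{-c_0n}/\sigma\le C\sqrt{e_\rho^*}+Ce^{-c_0n}/\sigma.\tag{3.2}
$$

**Part (a).** The product $\rho\phi$ has a singularity of order $\gamma+j$. Apply Lemma 2.4 and (3.2) with $n=\lceil2c_0^{-1}\log\sigma^{-1}\rceil$.

On a mesh of width $h$, the bound on $E_n(L'w)$ is unchanged. The exploration density changes uniformly by $O(h)$, since $|K|$ is Lipschitz. Thus (3.2) acquires a term $Ch$, which is negligible by assumption.

**Part (b).** Taking $\sigma=e^{-c_0n/2}$ in (3.2) shows that $E_n(\rho\phi)$ decays geometrically. Hence $g=\rho\phi$ is analytic on $\mathcal S$. If $\phi\ne0$, then $g$ vanishes to a finite order $j\ge0$ at $s_0$. As $\rho$ is continuous and positive, $\phi$ vanishes to the same order. Dividing both functions by $(s-s_0)^j$ shows that $\rho=g/\phi$ is $C^\infty$ near $s_0$. This contradicts the singularity. ∎

**Proof of Theorem 3.2.**

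**Part (a).** By Lemma 3.6(a) and (F3), it suffices to establish the regularity of each weight. Since $p\ge3$,

$$\rho=\sup_{|w|\le1}L'w$$

is the supremum of a bounded subset of $C^2(\mathcal S)$. So $\rho$ is Lipschitz and $\rho+Cs^2$ is convex, and $\rho'$ has bounded variation. The second differences of $\rho$ are therefore $O(x)$ in $L^\infty$ and $O(x^2)$ in $L^1$. They are $O(x^{3/2})$ in $L^2$, which means $\rho\in B^{3/2}$.

Next, $\langle K(\cdot,s),w\rangle=L'w(s)$ has $C^{p-1,1/2}$ norm at most $C\|w\|$. Taking the supremum over $\|w\|\le1$ in Taylor's formula shows that $s\mapsto K(\cdot,s)\in L^2_\mu$ is of class $C^{p-1,1/2}$. This curve avoids zero, so $\rho_2\in C^{p-1,1/2}\subset B^{p-1/2}$.

Finally, $1\in W^p$, and $K\ge0$ implies $\rho=L'1\in W^p$.

**Part (b).** The product $\rho\phi$ lies in $B^\beta$ by (F3). It has a singularity of order $\gamma$, because $\phi\in C^{p-1}$. Apply Lemmas 2.4 and 3.6.

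**Part (c).** Let $\mathcal T'$ be a compact interval disjoint from $\mathcal T$, with Lebesgue measure. Choose distinct points $s_j$ dense in $(a,b)$. Choose nonzero smooth functions $\chi_j\ge0$ on $\mathcal T'$ with disjoint supports and $\|\chi_j\|_{C^j}\le\varepsilon2^{-j}$. Define

$$K(t,s)=\sum_{j\ge1}\chi_j(t)(s-s_j),\qquad t\in\mathcal T'.$$

This kernel is smooth, of rank two and uniformly $O(\varepsilon)$. It adds only affine functions to $L'w$, so (3.1) persists. The new exploration density is

$$\rho_{\rm old}(s)+\sum_j\Big(\int\chi_j\Big)|s-s_j|.$$

The function $\rho_{\rm old}+Cs^2$ and all the summands are convex, so their corners cannot cancel. The new density thus has a singularity of order $1$ at every $s_j$. It lies in $B^{3/2}$ by the proof of (a). A nonzero $\phi\in W^p$ is nonzero at some $s_j$, and (a) and (b) give the three estimates. ∎

## 4 An example with sharp rates as the observation mesh refines

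Take the intervals used in the experiments of [11], and let

$$
K(t,s)=s^{-1}\sin(st+1),\qquad\mathcal T=[0,5],\qquad\mathcal S=[1,5].
$$

For finite $m$, put $h=5/m$, $t_i=ih$ and $\mu_m=h\sum_{i=1}^m\delta_{t_i}$. Let $\mu_\infty$ be Lebesgue measure. The weights $\rho$ and $\rho_2$ are computed from $\mu_m$. Define

$$
\ell=\frac{\log\sigma^{-1}}{\log\log\sigma^{-1}},\qquad s_j=\frac{j\pi-1}{5},\qquad
\Gamma(\phi)=\frac{500}{\pi}\sum_{j=2}^{8}\frac{[(s_j-1)(5-s_j)]^{5/2}}{s_j^2\,(2j-1+\cos1)}\,\phi(s_j)^2.
$$

**Theorem 4.1 (Sharp rates).** Let $\phi\in C^\infty[1,5]$. The following hold uniformly for small $\sigma$ and large $m\le\infty$.

(a) If $\Gamma(\phi)>0$, then

$$e_\rho^*\asymp e_\rho\asymp\ell^{-5}+m^{-4}.$$

If moreover $\sigma\to0$ and $m/\ell^{5/4}\to\infty$, then both $e_\rho^*$ and $e_\rho$ equal $(\Gamma(\phi)+o(1))\,\ell^{-5}$.

(b) For $v=1$ or $v=\rho_2$, and every $j\ge1$, we have $e_v\le C_j(\ell^{-j}+m^{-j})$.

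(c) If $\phi$ is a polynomial, then $e_1\le C_\delta(\sigma^{1-\delta}+e^{-m})$ for every $\delta>0$.

**Remark 4.2 (Mesh refinement).** In [11], the error at each mesh point has variance $\sigma_0^2h$. In (1.1) this corresponds to $\sigma=\sigma_0h$. For fixed $\sigma_0$ and $\phi(s)=s^2$, the theorem gives

$$
e_\rho\sim\Gamma(\phi)\Big(\frac{\log\log m}{\log m}\Big)^5,\qquad e_1=O(m^{-1+\delta}).
$$

This answers the mesh refinement question for this example, with optimal tuning. Letting $\sigma\to0$ in (a) gives $\operatorname{dist}(\phi,H)^2=O(m^{-4})$. So the error of the projection onto $H$, which is what [11] reports, has the same asymptotics.

The proof needs three lemmas. Write $Bw(s)=\int\sin(st+1)w(t)\mu_m(dt)$, so that $L'w=s^{-1}Bw$. The first lemma compares the range of $B$ with polynomials.

**Lemma 4.3.** There is an absolute constant $C$ with the following properties.

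(a) $E_N(Bw)\le(C/N)^N\|w\|$ for all $N\ge1$.

(b) If $1\le n\le N<m$ and $P\in\mathcal P_n$, then some $w$ satisfies

$$\|w\|\le C^Nn^n\|P\|,\qquad\|Bw-P\|\le(C/N)^Nn^n\|P\|.$$

(c) If $4\le m<\infty$, then $\|w\|\le(Cm)^{4m}\|Bw\|$.

**Proof.** Write $\sin(x+1)=\sum_ka_kx^k$, where $\frac12\le k!\,|a_k|\le1$. Then

$$Bw(s)=\sum_ka_kM_k(w)s^k,\qquad M_k(w)=\int t^kw\,d\mu_m.$$

The remainder after degree $N$ is bounded on $[1,5]$ by $\sqrt5\,25^{N+1}\|w\|/(N+1)!$. This proves (a).

For (b), we first show that every $Q(t)=\sum_{k\le N}Q_kt^k$ satisfies

$$
\sum_k|Q_k|\le C^N\|Q\|_{L^2(\mu_m)}.\tag{4.1}
$$

Let $m<\infty$ and $l=\lfloor m/(N+1)\rfloor$, so that $lh\ge5/(2N+2)$. For $1\le i\le l$, interpolate $Q$ at the nodes $t_{i+jl}$, $0\le j\le N$. The coefficients of the $j$-th Lagrange polynomial have absolute sum at most

$$\frac{6^N}{(lh)^Nj!\,(N-j)!}\le C^N.$$

Hence $\sum_k|Q_k|\le C^N\sum_j|Q(t_{i+jl})|$. Averaging over $i$ and applying Cauchy–Schwarz gives (4.1). The case $m=\infty$ follows by passing to the limit.

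By (4.1) and Riesz representation, any numbers $z_0,\dots,z_N$ are the moments $M_k(w)$ of some $w$ with $\|w\|\le C^N\max|z_k|$. After an affine change of variable, (4.1) also bounds the coefficients $P_k$ of $P$ by $C^n\|P\|$. Choose $z_k=P_k/a_k$ for $k\le n$, and $z_k=0$ for $n<k\le N$. Then $\|w\|\le C^Nn^n\|P\|$, and $P$ is the Taylor polynomial of $Bw$ of degree $N$. The remainder bound proves (b).

For (c), put $z=e^{\mathrm ihs}$. Then $z^mBw(s)$ is a polynomial in $z$ of degree at most $2m$. Its coefficient of $z^{m+i}$ has modulus $h|w(t_i)|/2$. For $u\in[1,2]$, the points $s=u+j/m$, $0\le j\le2m$, give nodes on the unit circle at mutual distance at least $m^{-2}$. Lagrange interpolation yields

$$\tfrac h2|w(t_i)|\le(2m^2)^{2m}\sum_{j=0}^{2m}|Bw(u+j/m)|.$$

Integrating over $u$ proves (c). ∎

The second lemma supplies the constant. Let $E_n^\omega(f)=\min_{P\in\mathcal P_n}\|f-P\|_\omega$.

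**Lemma 4.4.** Let $f\in C^1[a,b]$ be piecewise $C^\infty$. Suppose that $f''$ has jumps $J_j$, not all zero, at finitely many interior points $s_j$. For every positive continuous $\omega$,

$$
\lim_{n\to\infty}n^5E_n^\omega(f)^2=\frac1{5\pi}\sum_jJ_j^2\,\omega(s_j)\,[(s_j-a)(b-s_j)]^{5/2}=:\Gamma.
$$

**Proof.** Use (2.5) on $[0,\pi]$. Put $F=f\circ s$ and $\Omega=(\omega\circ s)|s'|$, and define $\vartheta_j$ by $s(\vartheta_j)=s_j$. Then $s'(\vartheta_j)^2=(s_j-a)(b-s_j)$. The jump $\widetilde J_j$ of $F''$ at $\vartheta_j$ has modulus $|J_j|\,s'(\vartheta_j)^2$. Integration by parts gives the cosine coefficients

$$F_k=\frac2{\pi k^3}\sum_j\widetilde J_j\sin k\vartheta_j+O(k^{-4}).$$

Up to $O(n^{-7/2})$ in $L^2$, the tail $R_n=\sum_{k>n}F_k\cos k\vartheta$ therefore equals $\sum_j\widetilde J_jg_{n,j}$, where

$$g_{n,j}(\vartheta)=\frac2\pi\sum_{k>n}k^{-3}\sin k\vartheta_j\cos k\vartheta.$$

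Parseval's identity gives $n^5\int_0^\pi g_{n,j}^2\to1/(5\pi)$. Summation by parts gives $g_{n,j}=O(n^{-3})$ uniformly outside any neighborhood of $\vartheta_j$. Consequently, for every continuous $V$,

$$
n^5\int_0^\pi R_n^2V\longrightarrow\frac1{5\pi}\sum_j\widetilde J_j^2V(\vartheta_j).\tag{4.2}
$$

Taking $V=\Omega$ proves the upper bound.

For the lower bound, fix a cosine polynomial $q$, of degree $d$ say, with $q(\vartheta_j)=\Omega(\vartheta_j)$ and $q(0)=q(\pi)=0$. Then $q^2/\Omega$ extends continuously to $[0,\pi]$. The function $qR_n$ is orthogonal to every cosine polynomial $Q$ of degree at most $n-d$. Since $R_{n-d}-R_n=O(n^{-3})$, (4.2) gives

$$\int_0^\pi(F-Q)\,qR_n=\int_0^\pi R_{n-d}\,qR_n=(\Gamma+o(1))n^{-5}.$$

It also gives $\int_0^\pi R_n^2q^2/\Omega=(\Gamma+o(1))n^{-5}$. By Cauchy–Schwarz, $\int_0^\pi(F-Q)^2\Omega\ge(\Gamma-o(1))n^{-5}$ uniformly in $Q$. ∎

The third lemma measures the effect of the corners created by the mesh. Put

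$$r_m(s)=s\rho(s)=\int|\sin(st+1)|\,\mu_m(dt).$$

**Lemma 4.5.** If $\phi\in C^\infty[1,5]$ is nonzero, then $\inf_w\|r_m\phi-Bw\|\ge cm^{-2}$ for all large finite $m$.

**Proof.** Choose $\zeta\in C_c^\infty(1,5)$ with $\zeta\phi\ge0$ everywhere and $\zeta\phi\ge1$ on an interval $I$. Define $Z=\zeta\circ s$ on $[0,\pi]$ and $Z=0$ on $[-\pi,0]$. This is a smooth periodic function. Let $G=Z\cdot(r_m\phi)\circ s$.

The distribution $r_m''$ is a uniformly bounded function plus atoms of mass $2ht_i$. These sit at the points $(j\pi-1)/t_i$, $1\le j\le8$, that lie in $(1,5)$. For each $j$, the points are $c/m$-separated. For $j=1$, at least $cm$ of them lie in $I$, and these have $t_i\ge(\pi-1)/5$.

It follows that $G''=\varpi+g$, where $|g|\le C$ and $\varpi$ is a positive atomic measure with two properties:

- every arc of length $1/m$ has mass at most $C/m$;
- at least $cm$ atoms have mass at least $c/m$.

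The Fejér kernel satisfies $\Phi_M(0)=M$ and $0\le\Phi_M(x)\le CM/(1+M^2x^2)$ for $|x|\le\pi$. With unnormalized Fourier coefficients,

$$\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)|\widehat\varpi_k|^2=\iint\Phi_M(\vartheta-\vartheta')\,d\varpi\,d\varpi.$$

Taking $M=20m$ and using the first property gives $\sum_{|k|\le10m}|\widehat\varpi_k|^2\le C$. Taking $M=\Lambda m$ and keeping only the diagonal gives $\sum_{|k|\le\Lambda m}|\widehat\varpi_k|^2\ge c\Lambda$. Also $\sum_k|\widehat g_k|^2\le C$. For a large fixed integer $\Lambda$, we conclude that

$$
\sum_{10m<|k|\le\Lambda m}k^4|\widehat G_k|^2\ge1,\qquad\text{so}\qquad
\sum_{|k|>10m}|\widehat G_k|^2\ge(\Lambda m)^{-4}.\tag{4.3}
$$

Let $P\in\mathcal P_{5m}$ be the best approximation of $r_m\phi$. Expansion in Legendre polynomials gives $\|P\|_\infty\le Cm$. The Fourier sum $Z_{5m}$ approximates $Z$ uniformly to within $O(m^{-4})$. Hence $Z_{5m}\cdot(P\circ s)$ is a trigonometric polynomial of degree at most $10m$ whose $L^2$ distance from $G$ is at most $CE_{5m}(r_m\phi)+O(m^{-3})$. By (4.3),

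$$E_{5m}(r_m\phi)\ge cm^{-2}.$$

Finally, Lemma 4.3(a) and (c) give $E_{5m}(Bw)\le(C/m)^m\|Bw\|$. If $Bw$ is the orthogonal projection of $r_m\phi$ onto the range of $B$, then

$$\|r_m\phi-Bw\|\ge E_{5m}(r_m\phi)-(C/m)^m\|r_m\phi\|\ge cm^{-2}.\qquad∎$$

**Proof of Theorem 4.1.** For large $m$, all three weights are uniformly bounded above and below. Put $f=sv\phi$ and $\omega=1/(s^2v)$, so that

$$D(R)=\inf_{\|w\|\le R}\|f-Bw\|_\omega.$$

Lemma 4.3(a) and the min–max principle give $\lambda_{n+2}\le(C/n)^{2n}$. Hence $\mathcal N(\tau)\le C\log\tau^{-1}$ for small $\tau$.

Fix $\eta\in(0,1)$. If $n\sim x\ell$ with $x>0$ fixed, then $n^n=\sigma^{-x+o(1)}$ and $C^n=\sigma^{-o(1)}$. Apply (2.3) with $R=\sigma^{-1-\eta/2}$, together with Lemma 4.3(a). For small $\sigma$,

$$
\sqrt{e_v^*}\ge(1-o(1))E_n^\omega(f)-\sigma^{\eta/3},\qquad n=\lceil(1+\eta)\ell\rceil.\tag{4.4}
$$

Next, apply Lemma 4.3(b) with $N=2n$ to the best weighted approximation of $f$. This gives $D((Cn)^n)\le E_n^\omega(f)+(C/n)^n$. Using (2.4) with $\tau=\sigma^{2-\eta}$, we obtain

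$$
\sqrt{e_v}\le E_n^\omega(f)+(C/n)^n+\sigma^{\eta/3},\qquad n=\lfloor\min\{(1-\eta)\ell,\,m/3\}\rfloor.\tag{4.5}
$$

**Part (a).** Here $f=r_m\phi$ and $\omega=1/(sr_m)$. For $m=\infty$,

$$r_\infty(s)=\frac1s\int_1^{5s+1}|\sin u|\,du.$$

This function is $C^1$ and piecewise smooth. Its second derivative jumps by $50/s_j$ at $s_2,\dots,s_8$, and $s_jr_\infty(s_j)=2j-1+\cos1$. So the constant in Lemma 4.4 is $\Gamma(\phi)$.

The $t$-derivative of $|\sin(st+1)|$ has uniformly bounded variation. The trapezoidal rule therefore has error $O(h^2)$, and uniformly in $s$,

$$r_m(s)=r_\infty(s)+\tfrac h2\big(|\sin(5s+1)|-\sin1\big)+O(h^2).$$

The function $(|\sin(5s+1)|-\sin1)\phi$ is continuous and piecewise smooth. Its Chebyshev coefficients are $O(k^{-2})$, so its best approximation error is $O(n^{-3/2})$. The weight $\omega$ changes by a factor $1+O(1/m)$. Since $m^{-1}n^{-3/2}\le m^{-2}+n^{-3}$, we find

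$$
E_n^\omega(r_m\phi)=\big(\Gamma(\phi)^{1/2}+o(1)\big)n^{-5/2}+O(m^{-2})
$$

as $n\to\infty$, uniformly for large $m$.

Insert this into (4.4) and (4.5). If the minimum in (4.5) is $m/3$, then $n^{-5/2}=O(m^{-2})$. In all cases,

$$
\frac{\Gamma(\phi)^{1/2}-o(1)}{((1+\eta)\ell)^{5/2}}-\frac C{m^2}
\le\sqrt{e_\rho^*}\le\sqrt{e_\rho}\le
\frac{\Gamma(\phi)^{1/2}+o(1)}{((1-\eta)\ell)^{5/2}}+\frac C{m^2}.\tag{4.6}
$$

When $m/\ell^{5/4}\to\infty$, letting $\sigma\to0$ and then $\eta\to0$ gives the sharp constant.

For general $m$, Lemma 4.5 gives $\sqrt{e_\rho^*}\ge\operatorname{dist}_\rho(\phi,H)\ge cm^{-2}$. Adding a large multiple of this inequality to the first inequality in (4.6) yields $\sqrt{e_\rho^*}\ge c(\ell^{-5/2}+m^{-2})$. This matches the upper bound.

**Part (b).** Now $f=s\phi$ or $f=\phi\,\big(\int\sin^2(st+1)\,d\mu_m\big)^{1/2}$. Both are bounded in every $C^j$, uniformly for large $m$. Thus $E_n^\omega(f)\le C_jn^{-j}$, and (4.5) applies.

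**Part (c).** Apply Lemma 4.3(b) to the fixed polynomial $P=s\phi$, with $N=\min\{\lceil\ell\rceil,m-1\}$. For small $\sigma$ and large $m$, it gives

$$\|w\|\le\sigma^{-o(1)},\qquad\|Bw-P\|\le\sigma^{1/2}+e^{-m}.$$

The claim follows from (2.4) with $\tau=\sigma$. ∎

## 5 Discussion and limitations

**Choice of the weight.** The loss comes from the weight, and the $L^2_\rho$-regularizer suffers from it just as the RKHS regularizer does. Replacing $\rho$ by $\rho_2$ changes only the diagonal basis matrix in the algorithm of [11], and it adds no hyper-parameter. Theorems 3.2(a) and 4.1(b) quantify the gain. Quadratic exploration measures are not new: the mean square is used in [18], and [9] mentions it as an alternative. The results above show that this choice can change the convergence rate.

**Scope of the comparison.** We measure smoothness in the given variable $s$. Solutions for which $\rho\phi$ is smooth can favor the weight $\rho$. Our results do not conflict with the experiments of [11], whose kernels are nonnegative.

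**Asymptotic nature.** The unknown is a function on an interval. If it is replaced by a vector on a fixed grid, the problem is finite-dimensional and has a different small noise limit. Also, $\ell$ grows very slowly, so $\Gamma(\phi)\ell^{-5}$ should not be read as a numerical prediction at moderate noise levels.

## 6 Conclusion and future work

Sign changes of the kernel can make the exploration measure singular, and the regularizer then treats a smooth solution as a rough one. For analytic kernels with such a singularity, this rules out polynomial rates for all nonzero smooth solutions and all symmetric estimators. Under (3.1), the largest Sobolev order at which the method is always rate optimal is exactly $3/2$.

Two questions remain. In Theorem 3.2(b), the lower bound for general symmetric estimators is smaller than the exact error of the two regularizers, and we do not know when nonlinear symmetric estimators attain it. It would also be useful to extend the analysis to higher dimensions and to densities $\rho$ that vanish somewhere.
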